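\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\1{{\bf 1}}
\def\dd{\,{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\RR{{\mathbb R}}
\def\UU{{\mathbb U}}
\def\KK{{\mathbb K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{{\bf On Cusp Location Estimation for Perturbed Dynamical Systems with
Unbounded or Vanishing Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion process with small noise $\eps$ is observed, and its drift has a
power singularity of order $\kappa$ at an unknown point. When $\kappa\in(0,1/2)$
is given and the drift is separated from zero, this point is known to be
estimable at the rate $\eps^{2/(2\kappa+1)}$, with a limit driven by fractional
Brownian motion. We treat all $\kappa\in(-1/2,1/2)$, allow the drift to vanish at
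the cusp, and allow the order and the amplitudes to be unknown. For a pure power
drift we treat all $\kappa\in(-1/2,1)$. If the drift is unbounded or vanishes at
the cusp, the optimal rate is $\eps^{2/(1+\kappa)}$ and the limit log-likelihood
ratio is not Gaussian. One theorem gives the limit laws and the convergence of
moments of the maximum likelihood and Bayesian estimators in both regimes and
through the transition between them. The Bayesian estimators are asymptotically
efficient.
\end{abstract}

\section{Introduction}

We observe a trajectory $X^\eps=(X_t,\,0\le t\le T)$ of the equation
\begin{equation}\label{model}
{\rm d}X_t=\left[g(X_t-\vt)+h(X_t)\right]{\rm d}t+\eps\dd W_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a Wiener process, $h$ is a known function and
$$
g(y)=a_-|y|^\kappa\1_{\{y<0\}}+a_+|y|^\kappa\1_{\{y>0\}} .
$$
The aim is to estimate the location $\vt$ of the singularity as $\eps\to0$. The
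drift has a cusp if $\kappa>0$, a jump if $\kappa=0$ and a pole if $\kappa<0$.
Estimation for perturbed dynamical systems with smooth coefficients or
change-points is the subject of the book \cite{Kut94}.

Cusp estimation goes back to Prakasa Rao \cite{PR} and to Ibragimov and
Khasminskii \cite[Chapter VI]{IH81}, who worked with independent observations.
For $\kappa\in(0,1/2)$, ergodic diffusions were studied in \cite{DK} and signals
in white Gaussian noise in \cite{CDK}. These two models were extended to
$\kappa\in(-1/2,0)$ in \cite{F10} and \cite{KKNH} respectively. In all of them the
limit log-likelihood ratio is a drifted fractional Brownian motion with Hurst
parameter $H=\kappa+1/2$; see the survey \cite{DKKN}. In particular, for a signal in
noise of level $\eps$ the rate is $\eps^{1/H}$ for both signs of $\kappa$. Least
squares estimation of the location together with the order was studied, for
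regression, by D\"oring and Jensen \cite{DJ}.

The closest work is that of Kutoyants \cite{Kut19}, which to our knowledge contains
the best result on cusps in the model \eqref{model}. He assumes that
$\kappa\in(0,1/2)$ and $a_-=a_+>0$ are known and that $\inf h>0$. He obtains the
rate $\eps^{1/H}$, the fractional Brownian limits and the convergence of moments
for the maximum likelihood estimator (MLE) and the Bayesian estimator (BE), and
the efficiency of the BE. The cases of unknown $(\vt,a_-,a_+)$ and of unknown
$(\vt,\kappa)$ are left open there.

The assumptions $\kappa>0$ and $\inf h>0$ turn out to determine the form of the
answer. The force $g$ and the noise balance at the distance $\eps^{2/(1+\kappa)}$
from $\vt$, a scale known from zero-noise limits in Peano's example \cite{DF}.
Under these assumptions the estimation error is much larger than this distance,
and on the scale of the error the trajectory is almost a straight line. Without
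them the error is of the order of this distance, and the trajectory remains
random in the limit. We prove that the optimal rates are as follows.
\begin{center}
\begin{tabular}{lll}
case & rate & limit log-likelihood ratio\\ \hline
$0<\kappa<1/2$, $h(\vt)>0$ & $\eps^{2/(2\kappa+1)}$ & fractional Brownian, as in \cite{Kut19}\\
$0<\kappa<1/2$, $h(\vt)=0$ & $\eps^{2/(1+\kappa)}$ & non-Gaussian\\
$-1/2<\kappa\le0$ & $\eps^{2/(1+\kappa)}$ & non-Gaussian\\
$1/2\le\kappa<1$, $h\equiv0$ & $\eps^{2/(1+\kappa)}$ & non-Gaussian
\end{tabular}
\end{center}
Thus for $\kappa<0$ no estimator reaches the rate $\eps^{1/H}$ of the signal model,
while at a zero of the drift this rate is surpassed. The result holds along
sequences of parameters, so it also describes the transition between the regimes.
The limit laws for $\vt$ are the same whether $(\kappa,a_-,a_+)$ is known or not,
which answers the two questions of \cite{Kut19} mentioned above.

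We follow the likelihood ratio method of \cite{IH81}. From \cite{Kut19} we borrow a
pathwise comparison due to N.V.~Krylov (see Lemma \ref{L2}), but we use none of the
lemmas of that paper. Our main tools are a bound for the Green function which is
uniform over all regimes, a rescaling which covers them at once, and an excursion
argument showing that the limit likelihood has a single maximum.

\section{Main result}

The parameter is $\theta=(\vt,\eta)\in\Theta=(\alpha,\beta)\times\Xi$. Here $\Xi$ is
a bounded open box in $\RR^k$, $0\le k\le3$, and $(\kappa,a_-,a_+)$ is an injective
affine function of $\eta$. So $k=0$ means that the shape of the cusp is known, and
$k=3$ that it is completely unknown. We write $g_\eta$ for $g$ and $\dot g_\eta$ for
its gradient in $\eta$, and we put
$$
S(\theta,x)=g_\eta(x-\vt)+h(x),\qquad
\Phi_\theta(x)=\int_{x_0}^x\frac{{\rm d}z}{S(\theta,z)} .
$$

\noindent{\bf Condition ${\cal A}$.} {\it
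\begin{enumerate}
\item The function $h$ is nonnegative and Lipschitz. For some $c_0>0$ we have
$S(\theta,x)\ge c_0\left(|x-\vt|^\kappa+h(x)\right)$ for all
$\theta\in\bar\Theta$ and $x\ne\vt$.
\item For every $\eta\in\bar\Xi$ the function $g_\eta$ is not constant on
$\RR\setminus\{0\}$. Either $|\kappa|<1/2$ on $\bar\Xi$, or $h\equiv0$ and
$-1/2<\kappa<1$ on $\bar\Xi$.
\item $x_0<\alpha$ and $\sup_{\theta\in\bar\Theta}\Phi_\theta(\beta)<T$.
\end{enumerate}}

The inequality in the first item is automatic if $a_\pm>0$ on $\bar\Xi$. The third
item says that the unperturbed trajectory $x_t$, defined by $\Phi_\theta(x_t)=t$,
passes $\beta$ before time $T$. The hypotheses of \cite{Kut19} imply ${\cal A}$
with $k=0$.

The drift is locally square integrable and grows at most linearly at infinity. Hence
\eqref{model} has a nonexploding weak solution, unique in law
\cite[Section 5.5]{KS}. By the occupation formula,
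$\int_0^TS(\theta,X_t)^2\dd t$ is finite both for this solution and for
$x_0+\eps W$. The two laws are therefore equivalent \cite[Theorem 7.7]{LS}, with
density
$$
L(\theta,X^\eps)=\exp\left\{\frac1{\eps^2}\int_0^TS(\theta,X_t)\dd X_t
-\frac1{2\eps^2}\int_0^TS(\theta,X_t)^2\dd t\right\}.
$$
For small $\eps$ it has a version continuous in $\theta$ (Lemma \ref{L4}), which we
use. The MLE $\hat\theta_\eps=(\hat\vt_\eps,\hat\eta_\eps)$ is any measurable
maximizer of $L$ on $\bar\Theta$. The BE
$\tilde\theta_\eps=(\tilde\vt_\eps,\tilde\eta_\eps)$ is the posterior mean for a
prior density $p$ which is continuous and positive on $\Theta$.

The rate $\varphi_\eps$ and the index $\rho_\eps$ of the regime are defined by
$$
r=\eps^{\frac2{1+\kappa}},\qquad q=h(\vt)+r^\kappa,\qquad
\varphi_\eps(\theta)=\left(\eps^2q\right)^{\frac1{2\kappa+1}},\qquad
\rho_\eps(\theta)=\frac{h(\vt)}{q}.
$$
Let $(\eta,\rho)$ be the limit of a sequence $(\eta_n,\rho_{\eps_n}(\theta_n))$ with
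$\eps_n\to0$. Consider the equation
\begin{equation}\label{U}
{\rm d}U_s=b(U_s)\dd s+\sigma\dd B_s,\qquad b=\rho+\sigma g_\eta,\qquad
\sigma=\sigma(\rho)=(1-\rho)^{\frac{\kappa+1}{2\kappa+1}},
\end{equation}
where $B$ is a Wiener process. We let $U$ run from $-\infty$ to $+\infty$: for each
integer $j$ we take an independent solution started at $j$ and stopped on reaching
$j+1$, and we join these pieces. Put
\begin{gather*}
\Lambda(f)=\int f(U_s)\dd B_s-\frac12\int f(U_s)^2\dd s,\qquad
\Delta_{\eta,u}(z)=g_\eta(z-u)-g_\eta(z),\\
Z(u)=\exp\Lambda(\Delta_{\eta,u}),\qquad
\hat u_{\eta,\rho}=\arg\max_{u\in\RR}Z(u),\qquad
\tilde u_{\eta,\rho}=\frac{\int_\RR uZ(u)\dd u}{\int_\RR Z(u)\dd u},
\end{gather*}
where the integrals in $\Lambda$ are taken along the whole path. We shall see that
these objects are well defined.

If $\rho=1$, then $U_s=s$ and, by the representation in \cite{KKNH},
$$
\ln Z(u)=\Gamma W^H(u)-\frac{\Gamma^2}2|u|^{2H},\qquad
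\Gamma^2=\int_\RR\Delta_{\eta,1}(z)^2\dd z,
$$
with a fractional Brownian motion $W^H$. If $\rho<1$, then $\ln Z(u)$ is not
Gaussian for any $u\ne0$ (Lemma \ref{L6}).

Finally, let $\zeta\sim{\cal N}(0,{\rm I}(\theta)^{-1})$ be independent of $Z$, where
$$
{\rm I}(\theta)=\int_0^T\dot g_\eta(x_t-\vt)\,\dot g_\eta(x_t-\vt)^\top\dd t .
$$
This matrix is finite by the first item of ${\cal A}$. A derivative of $g_\eta$ in a
direction $e\ne0$ has the form
\begin{equation}\label{dir}
\langle e,\dot g_\eta(y)\rangle=\left(\dot a_\pm+a_\pm\dot\kappa\ln|y|\right)|y|^\kappa,
\qquad \pm y>0,
\end{equation}
with $(\dot\kappa,\dot a_-,\dot a_+)\neq0$ and $(a_-,a_+)\ne0$. It cannot vanish on
two intervals lying on opposite sides of $0$. Hence ${\rm I}(\theta)$ is positive
definite.

For fixed $\theta$ the limit $\rho(\theta)=\lim_{\eps\to0}\rho_\eps(\theta)$ exists:
\begin{itemize}
\item if $\kappa>0$ and $h(\vt)>0$, then $\rho(\theta)=1$ and
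$\varphi_\eps\sim h(\vt)^{1/(2H)}\eps^{1/H}$;
\item if $\kappa=0$, then $\rho(\theta)=h(\vt)/(1+h(\vt))$ and
$\varphi_\eps=(1+h(\vt))\,\eps^2$;
\item if $\kappa<0$ or $h(\vt)=0$, then $\rho(\theta)=0$ and
$\varphi_\eps\sim\eps^{2/(1+\kappa)}$.
\end{itemize}

We first state a lower bound, which is proved after Theorem \ref{T1}.

\begin{proposition}\label{P1}
Assume ${\cal A}$. Let $\theta=(\vt,\eta)\in\Theta$ and
$\varphi_\eps=\varphi_\eps(\theta)$. For all estimators $\bar\vt_\eps$, including
those which use the true value of $\eta$,
$$
\lim_{N\to\infty}\liminf_{\eps\to0}\sup_{|\vt'-\vt|\le N\varphi_\eps}
\varphi_\eps^{-2}\,\Ex_{(\vt',\eta)}\left(\bar\vt_\eps-\vt'\right)^2
\ge\Ex\,\tilde u_{\eta,\rho(\theta)}^2>0 .
$$
\end{proposition}

We call $\vt^*_\eps$ {\it asymptotically efficient} if, for all $\theta\in\Theta$
and $N>0$,
$$
\lim_{\eps\to0}\ \sup_{|\vt'-\vt|\le N\varphi_\eps,\ |\eta'-\eta|\le N\eps}
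\varphi_\eps^{-2}\,\Ex_{(\vt',\eta')}\left(\vt^*_\eps-\vt'\right)^2
=\Ex\,\tilde u_{\eta,\rho(\theta)}^2 .
$$
When $\theta$ is the true value, the normalized errors are
$$
\hat w_\eps=\left(\frac{\hat\vt_\eps-\vt}{\varphi_\eps(\theta)},
\frac{\hat\eta_\eps-\eta}\eps\right),\qquad
\tilde w_\eps=\left(\frac{\tilde\vt_\eps-\vt}{\varphi_\eps(\theta)},
\frac{\tilde\eta_\eps-\eta}\eps\right).
$$

\begin{theorem}\label{T1}
Assume ${\cal A}$.
\begin{enumerate}
\item[\rm(i)] For every compact $\KK\subset\Theta$ there are $C,c,\mu,\eps_0>0$ such
that for all $\theta\in\KK$, $\eps\le\eps_0$ and $R>0$
$$
\Pb_\theta\left(|\hat w_\eps|>R\right)+\Pb_\theta\left(|\tilde w_\eps|>R\right)
\le Ce^{-cR^\mu}.
$$
In particular, both estimators are consistent uniformly on $\KK$.
\item[\rm(ii)] Let $\eps_n\to0$, $\theta_n\to\theta=(\vt,\eta)\in\Theta$ and
$\rho_{\eps_n}(\theta_n)\to\rho$. Then, under $\Pb_{\theta_n}$,
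$$
\hat w_{\eps_n}\Longrightarrow\left(\hat u_{\eta,\rho},\zeta\right),\qquad
\tilde w_{\eps_n}\Longrightarrow\left(\tilde u_{\eta,\rho},\zeta\right),
$$
and the moments of all positive orders converge.
\item[\rm(iii)] The BE $\tilde\vt_\eps$ is asymptotically efficient.
\end{enumerate}
\end{theorem}

The sequence $\theta_n$ is arbitrary. Hence, on any compact where $\rho_\eps$
converges uniformly, the convergence in (ii) is uniform and the limit moments are
continuous in $\theta$. Under the hypotheses of \cite{Kut19} we have
$\rho_\eps\to1$ uniformly, and we recover Theorem 1 of that paper, including
efficiency in the sense used there.

\bigskip

\noindent{\bf Proof.} Throughout, $\eps$ is small and $X$ is defined for all
$t\ge0$. The positive constants $c,C,\mu$ may change from line to line. In estimates
for the observed process they depend neither on $\eps$ nor on
$\theta\in\bar\Theta$. Put $\nu=\kappa$ if $h\equiv0$, and $\nu=\min(\kappa,0)$
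otherwise. By ${\cal A}$ we can fix $\gamma\in(0,1)$ such that
$$
\gamma\le\min\left(1+2\kappa,\ 1-\kappa,\ 1-2\kappa+\nu\right)\quad\text{on }\bar\Xi .
$$
Write $\varphi=\varphi_\eps(\theta)$. From $\eps^2=r^{1+\kappa}$ and
$r^\kappa=(1-\rho_\eps)q$ we get
\begin{equation}\label{id}
\varphi=r(1-\rho_\eps)^{-\frac1{2\kappa+1}}\ge r,\qquad
\frac{\varphi^\kappa}q=\frac\eps{\sqrt{q\varphi}}=\sigma(\rho_\eps)\le1 .
\end{equation}
If $\kappa<0$ or $h\equiv0$, then $q\le Cr^\kappa$ and $\varphi\le Cr$. Otherwise
$q\le C$ and $\varphi\le C\eps^{2/(2\kappa+1)}$ with $\kappa<1/2$. Hence, uniformly
in $\theta$,
\begin{equation}\label{size}
\eps^4\le\varphi=o(\eps),\qquad \varphi/q\le\varphi^{1-\kappa}\le\eps^\gamma .
\end{equation}

For $w=(u,v)\in\RR\times\RR^k$ put $\theta_w=(\vt+\varphi u,\eta+\eps v)$ and
$$
Z_\eps(w)=\frac{L(\theta_w,X^\eps)}{L(\theta,X^\eps)},\qquad
w\in\UU_\eps=\{w:\theta_w\in\bar\Theta\}.
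$$
Let $|w|\le\eps^{-\gamma/2}$. On passing from $\theta$ to $\theta_w$, the order
$\kappa$ changes by $O(\eps^{1/2})$ and, by \eqref{size}, $h(\vt)$ changes by
$O(q\eps^{\gamma/2})$. Since $|\ln q|\le C|\ln\eps|$, it follows that
\begin{equation}\label{stab}
\frac{\varphi_\eps(\theta_w)}{\varphi_\eps(\theta)}\to1,\qquad
\rho_\eps(\theta_w)-\rho_\eps(\theta)\to0
\end{equation}
uniformly in $\theta$ and $|w|\le\eps^{-\gamma/2}$. For larger $|w|$ we use
$\varphi_\eps(\theta)/\varphi_\eps(\theta_w)\le\eps^{-3}$. So, on all of $\UU_\eps$,
\begin{equation}\label{ratio}
\varphi_\eps(\theta)/\varphi_\eps(\theta_w)\le C(1+|w|)^{6/\gamma}.
\end{equation}

We recall some classical facts on scalar diffusions \cite{KS,RW}. Let $Y$ have
constant noise coefficient $\sigma>0$ and a locally integrable drift $b\ge0$ of at
most linear growth at infinity. Suppose that the function
$$
G(x)=\frac2{\sigma^2}\int_0^\infty
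\exp\left\{-\frac2{\sigma^2}\int_x^{x+s}b(z)\dd z\right\}{\rm d}s ,
$$
which we call the Green function, is finite. Then $Y_t\to+\infty$, and from any
starting point the mean occupation density at $x$ is at most $G(x)$. The Markov
property gives Kac's bound: for $f\ge0$ and integer $m\ge1$,
\begin{equation}\label{kac}
\Ex\left(\int_0^\infty f(Y_t)\dd t\right)^m\le m!\left(\int_\RR fG\dd x\right)^m .
\end{equation}
The scale density ${\sf s}'$ is nonincreasing, so that for $y<x$
\begin{equation}\label{hit}
\Pb\left(Y\text{ hits }y\mid Y_0=x\right)
=\frac{\int_x^\infty{\sf s}'}{\int_y^\infty{\sf s}'}\le\frac{\sigma^2G(x)}{2(x-y)} .
\end{equation}
From now on $G$ is the Green function of \eqref{model}.

\begin{lemma}\label{L1}
For $|y|\le1$ and $|z|\le1/\varphi$,
$$
G(\vt+y)\le C|y|^{-\max(\kappa,0)},\qquad q\,G(\vt+\varphi z)\le C(1+|z|)^{-\nu}.
$$
Moreover, every moment of $\sup_{t\le T}|X_t|$ is bounded in $\theta$ and $\eps$.
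\end{lemma}

\noindent{\bf Proof.} For all $y\in\RR$ and $s>0$,
\begin{equation}\label{elem}
\int_y^{y+s}|z|^\kappa\dd z\ge c\,s\,(|y|+s)^\kappa .
\end{equation}
Indeed, $|z|\le|y|+s$ on the whole interval, and $|z|\ge(|y|+s)/12$ on at least half
of it. Put $P=1+|y|$ and $s=P^{-\kappa}t$ with $t\ge1$. The ratio $(|y|+s)/P$ is at
most $2t$ if $\kappa<0$, and at least $1-P^{-1}+P^{-2}\ge3/4$ if $\kappa\ge0$. In
both cases the right side of \eqref{elem} is at least $c\sqrt t$. Thus for each
$c_1>0$
\begin{equation}\label{int}
\int_0^\infty\exp\left\{-c_1\int_y^{y+s}|z|^\kappa\dd z\right\}{\rm d}s
\le C(1+|y|)^{-\kappa}.
\end{equation}
Using $S(\theta,x)\ge c_0|x-\vt|^\kappa$ and measuring lengths in units of $r$, we
obtain $G(\vt+y)\le C(r+|y|)^{-\kappa}$. This gives the first bound. It also gives
the second if $\kappa<0$ or $h\equiv0$, because then $q\le Cr^\kappa$ and
$r\le\varphi\le Cr$.

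Now let $\kappa\ge0$ and $h\not\equiv0$, so that $\nu=0$. We already have
$r^\kappa G\le C$. For $|x-\vt|\le2$,
$$
h(\vt)\le h(x)+C|x-\vt|\le CS(\theta,x).
$$
So the range $s\le1$ contributes at most $C$ to $h(\vt)G(\vt+y)$. By \eqref{elem},
the range $s>1$ contributes at most
$C\eps^{-2}\int_1^\infty e^{-c\sqrt s/\eps^2}\dd s\le C$. Hence $qG(\vt+y)\le C$.

Finally, $S(\theta,x)\le C(1+|x|)+C|x-\vt|^\kappa\1_{\{|x-\vt|\le1\}}$. The time
integral of the last term along $X$ has bounded moments by \eqref{kac} and the first
bound. Gronwall's inequality completes the proof.

\begin{lemma}\label{L2}
We have
$$
\Pb_\theta\left\{\sup_{t\le T}|\Phi_\theta(X_t)-t|>C\eps^{\gamma/4}\right\}
\le C\exp\left\{-c\,\eps^{-\gamma/4}\right\}.
$$
\end{lemma}

\noindent{\bf Proof.} As in Krylov's argument \cite[Lemma 1]{Kut19}, we follow
$\Phi_\theta(Y_t)$ for the nondecreasing process $Y_t=X_t-\eps W_t$. The passage
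through the cusp now needs a separate estimate.

Let $A$ be the total time which $X$ spends within distance $2\sqrt\eps$ of $\vt$. By
\eqref{kac} and Lemma \ref{L1}, $\Ex_\theta A^m\le m!\,(C\eps^{\gamma/2})^m$. Thus
$\Ex_\theta\exp(c\eps^{-\gamma/2}A)\le2$. Outside an event of the stated probability
we therefore have $A\le\eps^{\gamma/4}$ and $\sup_{t\le T}|X_t-Y_t|\le\eps^{3/4}$.
Assume these two inequalities.

Since $S$ grows at most linearly, there is $x^*$ with $\Phi_\theta(x^*)>T+1$ for all
$\theta$. On $[x_0-1,x^*+1]$ we have $1/S\le C|x-\vt|^{\gamma-1}$ and, almost
everywhere, $|\partial_x\ln S|\le C/|x-\vt|$. Consider times $t\le T$ before $Y$
reaches $x^*$. If $|Y_t-\vt|>\sqrt\eps$, then
$$
\frac{\rm d}{{\rm d}t}\Phi_\theta(Y_t)=\frac{S(\theta,X_t)}{S(\theta,Y_t)}
=1+O(\eps^{1/4}).
$$
The remaining times form an interval of length at most $A$, on which
$\Phi_\theta(Y_t)$ increases by at most $C\eps^{\gamma/2}$. Hence
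$|\Phi_\theta(Y_t)-t|\le C\eps^{\gamma/4}$, and so $Y$ does not reach $x^*$ by time
$T$. It remains to note that
$|\Phi_\theta(X_t)-\Phi_\theta(Y_t)|\le C\eps^{3\gamma/4}$.

\bigskip

The bound on $1/S$ shows that $\Phi_\theta(x)$ is jointly continuous. Fix
$\beta'>\beta$ and $T'<T$ with $\sup_\theta\Phi_\theta(\beta')<T'$. By Lemma
\ref{L2},
\begin{equation}\label{pass}
\Pb_\theta\left(X\text{ does not reach }\beta'\text{ by time }T'\right)
\le C\exp\left\{-c\,\eps^{-\gamma/4}\right\}.
\end{equation}
Also, along the sequence in (ii), $\sup_{t\le T}|X_t-x_t|\to0$ in probability.

Next we rescale the process near the cusp. Put
$U^\eps_s=(X_{s\varphi/q}-\vt)/\varphi$ and
$B^\eps_s=\sqrt{q/\varphi}\;W_{s\varphi/q}$. By \eqref{id} and \eqref{size},
\begin{equation}\label{Ueps}
\begin{gathered}
{\rm d}U^\eps_s=b_\eps(U^\eps_s)\dd s+\sigma(\rho_\eps)\dd B^\eps_s,\\
b_\eps(z)=q^{-1}S(\theta,\vt+\varphi z)
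=\rho_\eps+\sigma(\rho_\eps)g_\eta(z)+O(\eps^\gamma|z|).
\end{gathered}
\end{equation}
The Green function of $U^\eps$ is $G_\eps(z)=qG(\vt+\varphi z)$.

By ${\cal A}$ we have $b_\eps(z)\ge c_0\sigma(\rho_\eps)|z|^\kappa$, so the drift in
\eqref{U} satisfies $b(z)\ge c_0\sigma|z|^\kappa$. If $\rho<1$, then \eqref{int}
shows that the Green function $G_0$ of $U$ is at most $C(1+|z|)^{-\kappa}$. If
$\rho=1$, then $h\not\equiv0$ and \eqref{kac} holds with $G_0=1$. In both cases
$G_0(z)\le C(1+|z|)^{-\nu}$. Moreover,
\begin{equation}\label{Delta}
|\Delta_{\eta,u}(z)|\le C|u|\,|z|^{\kappa-1}\quad(|z|\ge2|u|),\qquad
\int_{|z|\le2|u|}\Delta_{\eta,u}^2\dd z\le C|u|^{2\kappa+1}.
\end{equation}
Hence $\Delta_{\eta,u}^2G_0$ is locally integrable and is $O(|z|^{-1-\gamma})$ at
infinity. So the integrals defining $\ln Z(u)$ converge in the mean.

We also split the log-likelihood ratio. Let $\eta'=\eta+\eps v$, with order
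$\kappa'$. Under $\Pb_\theta$,
\begin{gather*}
\ln Z_\eps(w)=\int_0^TD(X_t-\vt)\dd W_t-\frac{J(w)}2,\qquad
J(w)=\int_0^TD(X_t-\vt)^2\dd t,\\
D=D_1+D_2,\qquad D_1=\eps^{-1}\Delta_{\eta',\varphi u},\qquad
D_2=\eps^{-1}(g_{\eta'}-g_\eta).
\end{gather*}
Let $w$ range over a bounded set and fix $\delta>0$. Then
$\varphi^{\kappa'-\kappa}\to1$ and, for small $\eps$,
\begin{gather}
D_1(\varphi z)=\sqrt{q/\varphi}\ \varphi^{\kappa'-\kappa}\Delta_{\eta',u}(z),\qquad
\sup_{|y|\ge\delta}|D_1(y)|\le C_\delta|u|\,\varphi/\eps,\label{D1}\\
D_2(y)^2G(\vt+y)\le C|v|^2|y|^{\frac\gamma2-1}\ \ (|y|\le1),\qquad
|D_2(y)|\le C|v||y|\ \ (|y|\ge1).\label{D2}
\end{gather}
Here \eqref{D1} follows from homogeneity and \eqref{Delta}. For \eqref{D2} we use
the mean value theorem, \eqref{dir}, Lemma \ref{L1} and the inequality
$2\kappa-\max(\kappa,0)\ge\gamma-1$.

\begin{lemma}\label{L3}
Along the sequence in {\rm(ii)}, the finite-dimensional distributions of
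$Z_{\eps_n}(u,v)$ converge to those of
$$
Z_*(u,v)=Z(u)\exp\left\{\langle v,{\rm I}(\theta)\zeta\rangle
-\tfrac12\langle v,{\rm I}(\theta)v\rangle\right\}.
$$
\end{lemma}

\noindent{\bf Proof.} Objects built from $(\eps_n,\theta_n)$ carry the index $n$
where this is needed.

{\it Step 1: the regular part.} Put $d(t)=\langle v,\dot g_\eta(x_t-\vt)\rangle$. We
claim that, in probability,
$$
\int_0^T\left[D_2(X_t-\vt_n)-d(t)\right]^2{\rm d}t\to0,\qquad
\int_0^T(D_1D_2)(X_t-\vt_n)\dd t\to0 .
$$
On the set $\{t:|x_t-\vt|>\delta\}$ both integrands tend to zero uniformly, in
probability, by \eqref{D1} and the convergence of $X_t$ to $x_t$. At all other times
$|X_t-\vt_n|\le2\delta$, with probability tending to one. By \eqref{kac} and
\eqref{D2}, the integral of $D_2^2$ over the times with $|X_t-\vt_n|\le2\delta$ has
mean at most $C\delta^{\gamma/2}$. Also $d\in L^2[0,T]$, and $\int_0^TD_1^2\dd t$ has
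bounded mean by \eqref{D1}, \eqref{Delta} and Lemma \ref{L1}. The claim follows from
the Cauchy--Schwarz inequality on letting $\delta\to0$.

Let $\Lambda_n(f)$ be defined as $\Lambda(f)$, but for $(U^n,B^n)$ and on the time
interval $[0,Tq/\varphi]$. The claim and \eqref{D1} give
\begin{equation}\label{exp}
\ln Z_{\eps_n}(w)=\Lambda_n(f_n)+\int_0^Td(t)\dd W_t-\frac12\int_0^Td(t)^2\dd t+o_\Pb(1),
\end{equation}
where $f_n(z)=\varphi^{\kappa_n'-\kappa_n}\Delta_{\eta_n',u}(z)\1_{\{|z|\le1/\varphi\}}$.

{\it Step 2: reduction to continuous functions.} By \eqref{kac},
$$
\Ex|\Lambda_n(f)-\Lambda_n(\bar f)|\le\|f-\bar f\|\left(1+\|f\|+\|\bar f\|\right),
$$
with norms in $L^2(G_n\dd z)$. The same holds for $\Lambda$ and $G_0$. The functions
$G_n$ are locally bounded uniformly in large $n$, and $f_n\to\Delta_{\eta,u}$ locally
in $L^2$. For large $|z|$ we have $f_n^2G_n\le C|z|^{-1-\gamma/2}$. So $f_n$ and
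$\Delta_{\eta,u}$ can be replaced by the same continuous compactly supported
function, with an arbitrarily small error. Likewise $d$ can be replaced by a step
function.

It thus suffices to prove the following. For finitely many continuous $f$ supported
in $(-N,N)$, the variables $\Lambda_n(f)$ converge jointly in law to $\Lambda(f)$ and
are asymptotically independent of $(W_t)_{t\le T}$.

{\it Step 3: convergence of the rescaled path.} Let $\tau_n$ be the first passage
time of $X$ at $\vt_n-N\varphi$. Restart $U^n$ and $B^n$ at this moment, so that
$U^n_0=-N$ and $B^n_0=0$. By \eqref{Ueps}, $b_n\to b$ locally in $L^2$ and locally
uniformly outside $0$, and $|b_n(z)|\le C|z|$ for $|z|\ge1$. By \eqref{kac},
$$
\Ex\int_0^\infty b_n(U^n_s)^2\,\1_{\{|U^n_s|\le1\}}\dd s\le C .
$$
So the part of the drift integral accumulated in $[-1,1]$ is $1/2$-H\"older with a
tight constant. With Gronwall's inequality this shows that $(U^n,B^n)$ is tight in
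$C(\RR_+,\RR^2)$.

Let $(U,B)$ be a limit point. Then $B$ is a Wiener process in the filtration of the
pair. The bound $\Ex\int_0^\infty\chi(U^n_s)\dd s\le C\int\chi\dd z$, for $\chi\ge0$
supported in $(-2,2)$, passes to $U$, first for continuous and hence for Borel
$\chi$. Approximating $b$ in $L^1$ by continuous functions equal to $b$ outside
$[-1,1]$, we conclude that $(U,B)$ solves \eqref{U}. The law of such a pair is
unique, so the whole sequence converges. It\^o integrals of continuous adapted
integrands against Wiener processes converge in law jointly with the integrands and
integrators \cite[Theorem 2.2]{KP}. Therefore, for each $M$, the parts of
$\Lambda_n(f)$ coming from $s\in[0,M]$ converge jointly to the corresponding parts of
$\Lambda(f)$.

By \eqref{pass} and \eqref{size}, $\tau_n'=\tau_n+M\varphi/q\le T$ with probability
tending to one. By \eqref{hit} and Lemma \ref{L1}, for $K>N+1$,
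$$
\limsup_{n\to\infty}\Pb\left(\inf_{s\ge M}U^n_s\le N\right)
\le\Pb(U_M\le K)+\frac{C\sqrt K}{K-N}.
$$
Since $U_s\to\infty$, this is small if first $K$ and then $M$ is large. So the times
$s>M$ are negligible, and $\Lambda_n(f)\Rightarrow\Lambda(f)$ jointly.

{\it Step 4: independence.} By the strong Markov property, $(U^n_s,B^n_s)_{s\le M}$ is
independent of the past at $\tau_n$. Both are independent of the increments of $W$
after $\tau_n'$. Hence $(U^n_s,B^n_s)_{s\le M}$ is independent of
$$
W^*_t=W_{t\wedge\tau_n}+W_{(t\vee\tau_n)+M\varphi/q}-W_{\tau_n'},\qquad t\ge0 .
$$
As $\varphi/q\to0$, we have $\sup_{t\le T}|W^*_t-W_t|\to0$ in probability. This gives
the asymptotic independence, and the lemma follows from \eqref{exp}.

\bigskip

Fix an even integer $m$ with $\gamma m/2>4$.

\begin{lemma}\label{L4}
For $w_1,w_2\in\UU_\eps$ with $|w_1|,|w_2|\le R$,
$$
\Ex_\theta\left|Z_\eps^{1/m}(w_1)-Z_\eps^{1/m}(w_2)\right|^m
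\le C(1+R)^{3m}|w_1-w_2|^{\gamma m/2}.
$$
\end{lemma}

\noindent{\bf Proof.} Let first $|w|\le1$. By \eqref{D1}, Lemma \ref{L1} and
\eqref{Delta},
\begin{align*}
\int_{-1}^1D_1(y)^2G(\vt+y)\dd y&\le C\int_\RR\Delta_{\eta',u}(z)^2(1+|z|)^{-\nu}\dd z\\
&\le C|u|^\gamma+Cu^2\int_{2|u|}^2z^{\gamma-3}\dd z
+Cu^2\int_2^\infty z^{-1-\gamma/2}\dd z\le C|u|^\gamma .
\end{align*}
By \eqref{D2}, the same integral for $D_2$ is at most $C|v|^2$. For $|y|>1$ we have
$|D(y)|\le C|w||y|$. Apply \eqref{kac} to the times when $|X_t-\vt|\le1$, and the
moment bound of Lemma \ref{L1} to the others. This gives
$\Ex_\theta J(w)^m\le C|w|^{\gamma m}$. By the Burkholder inequality,
\begin{equation}\label{log}
\Ex_\theta|\ln Z_\eps(w)|^m\le C|w|^{\gamma m/2},\qquad
|w|\le1,\quad\theta\in\bar\Theta .
\end{equation}

Since $|e^{x/m}-e^{y/m}|^m\le|x-y|^m(e^x+e^y)$, the expectation in the lemma is at
most
$$
\sum_{i=1,2}\Ex_{\theta_{w_i}}
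\left|\ln\frac{L(\theta_{w_1},X^\eps)}{L(\theta_{w_2},X^\eps)}\right|^m .
$$
In the normalization attached to either point $\theta_{w_i}$, the distance between
the two points is at most $\lambda=C(1+R)^{6/\gamma}|w_1-w_2|$, by \eqref{ratio}. If
$\lambda\le1$, apply \eqref{log} at these points. If $\lambda>1$, note that the
expectation in the lemma never exceeds $2$.

\begin{lemma}\label{L5}
For all $w\in\UU_\eps$ we have $\Ex_\theta Z_\eps^{1/4}(w)\le Ce^{-c|w|^\mu}$.
\end{lemma}

\noindent{\bf Proof.} Write $\ln Z_\eps(w)=Q-J/2$, where $Q$ is the stochastic
integral. Then $Z_\eps^{1/4}=e^{Q/4-J/16}e^{-J/16}$ and
$\Ex_\theta e^{Q/2-J/8}\le1$. Hence
$\Ex_\theta Z_\eps^{1/4}\le(\Ex_\theta e^{-J/8})^{1/2}$.

Suppose that on an interval of length $2\ell$ contained in $(x_0,\beta')$ we have
$$
|S(\theta_w,x)-S(\theta,x)|\ge d,\qquad S(\theta,x)\le M,\qquad\text{where }d\le M .
$$
Let $\varsigma$ be the time $X$ needs to leave this interval after first reaching its
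centre. If $\varsigma\le\ell/(2M)$, then $\eps W$ moves by at least $\ell/2$ within
that time. This has probability at most $2\exp\{-\ell M/(4\eps^2)\}$. If $X$ reaches
$\beta'$ by time $T$, then $J\ge d^2\varsigma/\eps^2$. With \eqref{pass} we obtain
$$
\Ex_\theta e^{-J/8}\le3e^{-{\cal E}/16}+C\exp\left\{-c\,\eps^{-\gamma/4}\right\},
\qquad{\cal E}=\frac{\ell d^2}{M\eps^2}.
$$
Since $|w|\le C\eps^{-4}$, the last term is of the required form. It remains to find
an interval with ${\cal E}\ge c|w|^\mu-C$. Put $\delta=\varphi u$ and $e=\eps v$.
Below, $K$ is chosen large and then $\delta_0$ small.

{\it Case {\rm(a)}: $|\delta|+|e|\ge\delta_0$.} By ${\cal A}$, the point $\vt$ is the
only one near which $g_\eta(\cdot-\vt)$ has no smooth extension, and the values near
$\vt$ determine $\eta$. So the drifts of two distinct parameters differ at some point
of $(x_0,\beta')$ away from both singularities. At such a point they are jointly
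continuous in $(\theta,x)$. By compactness of the set of pairs considered, we can
take $\ell,d,M$ to be constants. Then ${\cal E}\ge c\eps^{-2}\ge c|w|^{1/2}$.

{\it Case {\rm(b)}: $|\delta|+|e|<\delta_0$ and $|e|\ge K|\delta|$.} Fix $y_0>0$ with
$[\alpha-3y_0,\beta+3y_0]\subset(x_0,\beta')$. For $y_0\le|y|\le2y_0$,
$$
g_{\eta+e}(y-\delta)-g_\eta(y)=\langle e,\dot g_\eta(y)\rangle+O(|\delta|+|e|^2).
$$
By the remark after \eqref{dir} and compactness, the maximum of
$|\langle e,\dot g_\eta(y)\rangle|$ over these $y$ is at least $c|e|$. This function
is also $C|e|$-Lipschitz in $y$. So we can take $\ell=c$, $d=c|e|$ and $M=C$. Then
${\cal E}\ge c|v|^2$.

{\it Case {\rm(c)}: $|\delta|+|e|<\delta_0$, $\delta\ne0$ and $|e|\le|\delta|^{1/4}$.}
Now $|\delta|^{\kappa'-\kappa}\to1$ as $\delta_0\to0$. Hence, at
$x=\vt+|\delta|z$,
$$
S(\theta_w,x)-S(\theta,x)=|\delta|^\kappa\left[\Delta_{\eta,\pm1}(z)+o(1)\right],
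$$
uniformly for $z$ in compact subsets of $\RR\setminus\{0,\pm1\}$, where the sign is
that of $\delta$. The function $\Delta_{\eta,\pm1}$ is not identically zero there,
for the reason given in (a). By compactness of $\bar\Xi$ we can take $\ell=c|\delta|$,
$d=c|\delta|^\kappa$ and $M=C(|\delta|^\kappa+h(\vt))$. Since $\varphi^\kappa\le q$
and $h(\vt)\le q$,
$$
{\cal E}\ge\frac{c\,q\,|u|^{2\kappa+1}}{\varphi^\kappa|u|^\kappa+h(\vt)}
\ge\frac{c\,|u|^{2\kappa+1}}{1+|u|^\kappa}\ge c\left(|u|^\gamma-1\right).
$$

We now combine (b) and (c), with $\delta_0$ so small that
$K|\delta|\le|\delta|^{1/4}$. If $|e|>|\delta|^{1/4}$, then (b) applies, and
$|u|\le|v|^4$ because $\varphi\ge\eps^4$. If $|e|<K|\delta|$, then (c) applies, and
$|v|\le K|u|$ because $\varphi\le\eps$. For the remaining $w\neq0$ both cases apply,
and we take the better interval. This proves the lemma.

\bigskip

We next pass to uniform bounds, by the argument of \cite[Sections 1.5 and 1.10]{IH81}.
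We give it in full because our normalization depends on the parameter. Put
$\psi=Z_\eps^{1/m}$. Let ${\cal Q}\subset\UU_\eps$ be a unit cube at distance $R$ from
the origin. The dimension is at most $4<\gamma m/2$. So by Lemma \ref{L4} and
Kolmogorov's theorem, the H\"older seminorm $[\psi]_{\cal Q}$ of some order
$a\in(0,1)$ satisfies $\Ex_\theta[\psi]_{\cal Q}\le C(1+R)^3$. Using Lemma \ref{L5}
on a grid of mesh $t\le1$, we get
$$
\Ex_\theta\sup_{\cal Q}\psi\le Ct^{-4}e^{-cR^\mu}+C(1+R)^3t^a .
$$
Take $t=e^{-cR^\mu/8}$ and sum over cubes covering the box $\UU_\eps$ with bounded
overlap. This gives
\begin{equation}\label{sup}
\Ex_\theta\sup_{|w|>R}Z_\eps^{1/m}(w)\le Ce^{-cR^\mu}.
\end{equation}
By Lemmas \ref{L3} and \ref{L4}, $Z_*$ has a continuous version, and
$Z_{\eps_n}\Rightarrow Z_*$ in the space of continuous functions on every cube. Hence
$Z_*$ also satisfies \eqref{sup}. In particular, $Z$ attains its maximum and
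$\tilde u_{\eta,\rho}$ is well defined.

\begin{lemma}\label{L6}
Almost surely $Z$ has only one point of maximum. If $\rho<1$ and $u\ne0$, then
$\ln Z(u)$ is not Gaussian.
\end{lemma}

\noindent{\bf Proof.} For $\rho=1$ we use \cite[Lemma 2.6]{KiP}: a continuous
Gaussian process on $\RR$ whose increments are nondegenerate almost surely does not
attain its supremum at two points.

Let $\rho<1$, and put $V=\frac12\left(\sigma^{-2}b^2+b'\right)$ on
$\RR\setminus\{0\}$. Suppose that during $[s_1,s_2]$ the process $U$ stays in a compact
interval ${\cal J}$ containing neither $0$ nor $u$. By It\^o's formula, these times
contribute to $\ln Z(u)$ the amount
\begin{equation}\label{ito}
\frac1\sigma\int_{U_{s_1}}^{U_{s_2}}\Delta_{\eta,u}(z)\dd z
-\int_{s_1}^{s_2}\left[V(U_s-u)-V(U_s)\right]{\rm d}s .
\end{equation}

Let $I_1$ and $I_2$ be disjoint compact intervals. We claim that there is an interval
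${\cal J}$ of positive length, disjoint from $I_1\cup I_2\cup\{0\}$, such that
\begin{equation}\label{sep}
\pm\left[V(z-u_1)-V(z-u_2)\right]\ge c,\qquad z\in{\cal J},\ u_1\in I_1,\ u_2\in I_2,
\end{equation}
with a fixed sign. If $\kappa=0$, then $V$ takes different constant values on the two
half-lines, and we place ${\cal J}$ between $I_1$ and $I_2$. If $\kappa\ne0$, then
$b(z)\ge c|z|^\kappa$ forces $a_+\ne0$. For $z>0$,
$$
V'(z)=b'(z)\left(\frac{b(z)}{\sigma^2}+\frac{\kappa-1}{2z}\right),
$$
which does not vanish for large $z$. So we place ${\cal J}$ far to the right.

After the first passage at the centre of ${\cal J}$, label the excursions from this
point by local time. Let $\lambda$ be the label of the first excursion which reaches
the boundary of ${\cal J}$. We use It\^o's theorem that the excursions form a Poisson
point process \cite[Chapter VI]{RW}. By it, the earlier excursions are the restriction
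to $(0,\lambda)$ of a Poisson point process $\Pi$ of excursions staying inside
${\cal J}$, the variable $\lambda$ is exponential, and $\Pi$, $\lambda$ and the rest of
the path are independent. Let $\pi_t$ be the occupation measure of the excursions of
$\Pi$ with labels less than $t$. The labels are dense, so $\pi_{t'}-\pi_t$ is a nonzero
positive measure whenever $t'>t$.

Take $I_1,I_2$ with rational endpoints. By \eqref{ito}, for rational
$u\in I_1\cup I_2$ we have $\ln Z(u)=F_\lambda(u)$, where
$$
F_t(u)=F_0(u)-\int\left[V(z-u)-V(z)\right]\pi_t({\rm d}z)
$$
and $F_0$ depends only on the rest of the path. By \eqref{sep}, the function
$$
t\longmapsto\sup_{I_2\cap{\mathbb Q}}F_t-\sup_{I_1\cap{\mathbb Q}}F_t
$$
is strictly monotone, so it has at most one zero. The variable $\lambda$ is independent
of this function and has no atoms. Hence $\max_{I_1}Z\ne\max_{I_2}Z$ almost surely.
There are countably many such pairs of intervals, and uniqueness follows.

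For the second assertion take $I_1=\{0\}$ and $I_2=\{u\}$. By the Markov property, with
probability at least $ce^{-Ct}$ the process stays in ${\cal J}$ for a time $t$ after
first reaching the centre. On this event \eqref{ito} has modulus at least $ct-C$. The
earlier part of $\ln Z(u)$ is independent of the event. The later part has a bounded
conditional first absolute moment by \eqref{kac}. Hence
$\Pb(|\ln Z(u)|\ge ct-C)\ge ce^{-Ct}$ for all $t>0$, which no Gaussian variable
satisfies.

\bigskip

We can now finish the proof of the theorem. Since $Z_\eps(\hat w_\eps)\ge Z_\eps(0)=1$,
assertion (i) for the MLE follows from \eqref{sup}. For the BE let $\theta\in\KK$ and
put
$$
{\cal D}=\int_{\UU_\eps}Z_\eps(w)p(\theta_w)\dd w,\qquad
{\cal N}_R=\int_{\UU_\eps\cap\{|w|>R\}}(1+|w|)Z_\eps(w)p(\theta_w)\dd w .
$$
The integral of $p(\theta_w)$ over a unit cube at distance $R$ is bounded if
$R\le c/\eps$, and is at most $\varphi^{-1}\eps^{-k}\le CR^7$ otherwise. So
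\eqref{sup} gives $\Ex_\theta{\cal N}_R^{1/m}\le Ce^{-cR^\mu}$.

Let ${\cal Q}$ be the unit cube centred at $0$. On it $p(\theta_w)\ge c$, and
$\psi\ge1/2$ on a ball of radius $c(1+[\psi]_{\cal Q})^{-1/a}$. Thus
${\cal D}\ge c(1+[\psi]_{\cal Q})^{-4/a}$ and $\Pb_\theta({\cal D}\le t)\le Ct^{a/4}$.
As $|\tilde w_\eps|\le R+{\cal N}_R/{\cal D}$, we get
$$
\Pb_\theta\left(|\tilde w_\eps|>R+1\right)\le Ct^{-1/m}e^{-cR^\mu}+Ct^{a/4}.
$$
The choice $t=e^{-cR^\mu}$ proves (i).

By Lemma \ref{L6}, the only maximizer of $Z_*$ is $(\hat u_{\eta,\rho},\zeta)$. The
mean of the density proportional to $Z_*$ is $(\tilde u_{\eta,\rho},\zeta)$. We have
$Z_{\eps_n}\Rightarrow Z_*$ on cubes, and the prior density converges uniformly on
cubes to $p(\theta)$. The region outside a large cube is negligible by \eqref{sup} and
the bound on ${\cal N}_R$. The continuous mapping theorem gives the two limits in (ii),
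and (i) gives the convergence of moments.

By \eqref{stab}, assertion (ii) applies with $\rho=\rho(\theta)$ to every sequence of
points in the neighbourhoods which define efficiency, and the rates at these points are
equivalent to $\varphi_\eps(\theta)$. This proves (iii) and the theorem.

\bigskip

\noindent{\bf Proof of Proposition \ref{P1}.} The supremum is at least the Bayes risk
for the uniform prior on $[\vt-N\varphi_\eps,\vt+N\varphi_\eps]$ with $\eta$ known. Let
the true location be $\vt+Nt\varphi_\eps$, where $|t|<1$. By \eqref{stab} and the
convergence of the likelihood ratio on compacts, the error of the corresponding
posterior mean, divided by $\varphi_\eps$, converges in law to
$$
\tilde u(N,t)=\int_{-N(1+t)}^{N(1-t)}uZ(u)\dd u\Big/\int_{-N(1+t)}^{N(1-t)}Z(u)\dd u .
$$
By Fatou's lemma the lower limit in $\eps$ is at least
$\frac12\int_{-1}^1\Ex\,\tilde u(N,t)^2\dd t$. As $N\to\infty$ we have
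$\tilde u(N,t)\to\tilde u_{\eta,\rho(\theta)}$ almost surely. A second application of
Fatou's lemma gives the bound.

Suppose that $\tilde u_{\eta,\rho(\theta)}=0$ almost surely. By (ii), the probability of
the event $\{|\tilde\vt_\eps-\vt|<\varphi_\eps/2\}$ then tends to one under $(\vt,\eta)$
and to zero under $(\vt+\varphi_\eps,\eta)$. This forces $Z_\eps(1,0)\to0$ in
$\Pb_\theta$-probability, which contradicts $Z(1)>0$. So the bound is positive.

\section{Discussion}

The index $\rho_\eps$ shows which limit is relevant at a given noise level. For
$\kappa>0$, a value $\rho=\lambda/(1+\lambda)$ arises near a zero of $h$, when
$h(\vt_n)\sim\lambda\eps_n^{2\kappa/(1+\kappa)}$. Intermediate values also arise when
$h(\vt)>0$, $a_-\ne a_+$ and $\kappa_n$ is of order $1/\ln(1/\eps_n)$, that is, when the
cusp is close to a jump. For small $\kappa$ the approach to the fractional Brownian
regime is slow. For example, $\kappa=0.1$, $h(\vt)=1$ and $\eps=0.01$ give
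$\rho_\eps\approx0.70$.

Neither the rate nor the regime has to be known in advance. By (i) and \eqref{stab},
$$
\frac{\varphi_\eps(\hat\theta_\eps)}{\varphi_\eps(\theta)}\longrightarrow1,\qquad
\rho_\eps(\hat\theta_\eps)-\rho_\eps(\theta)\longrightarrow0
$$
in probability, uniformly on compacts. So the convergence in law in (ii) also holds with
the estimated rate.

The limits on $\kappa$ come from the model. For $\kappa\le-1/2$ the drift is not locally
square integrable, and the likelihood $L$ is not defined. For $\kappa>1/2$ and
$h(\vt)>0$ the Fisher information for $\vt$ is finite. For $h\equiv0$ and $\kappa\ge1$
the unperturbed trajectory never reaches $\vt$.

We have not treated $\kappa\in[1/2,1)$ with $h\not\equiv0$, drifts which change sign at
the cusp, an unknown function $h$, or discrete observations. We also have no closed form
for the moments of $\hat u_{\eta,\rho}$ and $\tilde u_{\eta,\rho}$ when $\rho<1$.

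\end{document}
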